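# On the Complexity of Optimizing the Duration of Spectrum Leases in Heterogeneous Gaussian Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much computation a regulator needs in order to choose the duration of exclusive spectrum leases. We work in the Gaussian model of Saha, Abouzeid, Khan and Matinmikko-Blue, with $N$ operators and $M$ channels. Their algorithm evaluates a revenue integral $O(N^2\log\Lambda+N^3)$ times, where $\Lambda$ is the longest affordable lease. It relies on two unimodality properties that were checked only numerically for heterogeneous markets. We show that both can fail, and that the algorithm can lose an unbounded factor. We then give a deterministic algorithm that needs neither property. For every $M$, it solves the regulator's problem with a tolerance $\epsilon$, in the objective and in the entry thresholds, in total time $N^2\,\mathrm{poly}(B)$. Here $B$ bounds $\log N$, $\log(1/\epsilon)$ and the bit length of each parameter. The entry decisions are exact when no operator is within $\epsilon$ of indifference. Finally, the exponent 2 is optimal under the Orthogonal Vectors conjecture, even for one-channel markets that have the unimodality properties.

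**Index Terms.** Spectrum license, lease duration, Stackelberg game, dynamic data structures, fine-grained complexity.

## I. Introduction

A regulator who sells exclusive spectrum licenses must decide how long they last. Short leases let channels follow demand, while long leases let operators recover their investment. Saha, Abouzeid, Khan and Matinmikko-Blue [1], extending [2], model this tradeoff as a Stackelberg game. *First*, the regulator announces an integer lease duration. *Second*, each operator enters if it can afford the lease and expects enough revenue. *Third*, the channels go to the highest bidders in every epoch.

The main result of [1] is an algorithm for the regulator's problem in a heterogeneous market. It uses $O(N^2\log\Lambda+N^3)$ evaluations of the revenue function [1, Proposition 4]. Three questions remain. Do the unimodality properties behind its correctness hold? What is the running time once the evaluations are charged? (Each is a double integral whose integrand, as written in [1], has up to $\sum_{m<M}\binom{N-1}{m}$ terms.) And is cubic growth in $N$ necessary?

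We know of no later work that improves this result. Related papers study spectrum partitioning [3] and depreciating licenses [4]. Our tools are closer to work on ranking uncertain data. Generating functions are used for rank probabilities in [5], and for continuous scores in [6]. A dynamic structure that retrieves top-ranked uncertain tuples appears in [7]. For independent Gaussians and a single winner, Menet et al. [8] compute all winning probabilities to error $\epsilon$ in $O(N\epsilon^{-1}\sqrt{\log(1/\epsilon)})$ operations. We need any number of winners, a changing set of bidders, and time polylogarithmic in $1/\epsilon$. Besides generating functions, we borrow the Fourier sparsity of sums of independent integer variables [9], the segment tree [10], and the upward passing of moments from the fast multipole method [11]. Our lower bound uses the classical fact that the digits of an integer product contain inner products [12].

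In Section II, we recall the model and show that the two unimodality properties are false in general. We replace them by an interpolation property that holds in every market of the model. This is the first contribution.

In Section III-A, we maintain the expected outcome of an auction while bidders come and go. In Section III-B, we use this to solve the regulator's problem to tolerance $\epsilon$ in time $N^2\,\mathrm{poly}(B)$, integration included (Proposition 6). This is the second and main contribution. When $B=N^{o(1)}$, the whole running time is $N^{2+o(1)}$, which is below the bound of [1] on the number of integrals alone.

In Section III-C, we prove a matching lower bound, conditional on the Orthogonal Vectors conjecture. This is the third contribution. Section IV works out the counterexamples.

Our result has three limits. It works at finite precision, whereas [1] treats each integral as exact. It uses the Gaussian form of the model. The polynomial in $B$ has high degree, so we make no claim about speed on small markets.

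## II. Problem Formulation

### A. System Model

There are $N$ operators and $M\le N$ identical channels. Operator $k$ has the following parameters:

- mean revenue $\mu_k>0$ and standard deviation $\sigma_k>0$ per time slot;
- autocorrelation $a_k\in[0,1)$ and bid correlation $\rho_k\in[0,1)$;
- minimum expected revenue $\lambda_k>0$;
- longest affordable lease $\Lambda_k\in\mathbb Z^+\cup\{\infty\}$.

Under incomplete information, the regulator's problem in [1] involves only the regulator's estimates. The parameters above stand for those estimates.

For a lease duration $T$, let $X_k$ be the bid of operator $k$ divided by $T$. The $X_k$ are independent Gaussians with means $\mu_k$ and variances

$$s_k^2(T)=\sigma_k^2\,\frac{(1-a_k^2)T-2a_k(1-a_k^T)}{(1-a_k)^2T^2}.\tag{1}$$

For integer $T$, this equals $\sigma_k^2T^{-2}\sum_{i,j\le T}a_k^{|i-j|}$. Hence

$$\max\{1/T,\ a_k^T\}\le \frac{s_k^2(T)}{\sigma_k^2}\le\min\Big\{1,\ \frac{2}{(1-a_k)T}\Big\}.\tag{2}$$

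Given $X_k=x$, a channel earns operator $k$ an expected $y_k(x)=\mu_k+\rho_k(x-\mu_k)$ per slot. In a set $\mathcal S$ of operators, the $\min(M,|\mathcal S|)$ highest bidders win one channel each. For $k\in\mathcal S$, put

$$r_k(\mathcal S,T)=E\big[y_k(X_k)\mathbf 1\{k\text{ wins in }\mathcal S\}\big].\tag{3}$$

The revenue function is $\mathcal R_k(\mathcal S,T)=T\,r_k(\mathcal S,T)$. The objective function is $U(\mathcal S,T)=\sum_{k\in\mathcal S}r_k(\mathcal S,T)$. We write $\Phi$ for the standard normal distribution function.

### B. Stackelberg Game and Accuracy of a Solution

Following [1], the *eligible* operators and the entrants are, respectively,

$$\mathcal S^L(T)=\{k:\lambda_k/\mu_k\le T\le\Lambda_k\},$$

$$\mathcal S(T)=\{k\in\mathcal S^L(T):\mathcal R_k(\mathcal S^L(T),T)\ge\lambda_k\}.$$

The regulator solves

$$OP1:\qquad\text{maximize } U(\mathcal S(T),T)\text{ over }T\in\mathbb Z^+.$$

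Revenues are computed by numerical integration, so we fix a tolerance $\epsilon\in(0,1)$. If $|\mathcal S^L(T)|>M$, an *$\epsilon$-response* to $T$ is a subset of $\mathcal S^L(T)$ that

- contains every $k$ with $\mathcal R_k(\mathcal S^L(T),T)\ge\lambda_k+\epsilon$, and
- contains no $k$ with $\mathcal R_k(\mathcal S^L(T),T)\le\lambda_k-\epsilon$.

If $|\mathcal S^L(T)|\le M$, the only $\epsilon$-response is $\mathcal S(T)=\mathcal S^L(T)$.

We call $T^\circ$ an *$\epsilon$-solution* if there are $\epsilon$-responses $\mathcal S^\circ(T)$, one for each $T\in\mathbb Z^+$, such that

$$U(\mathcal S^\circ(T^\circ),T^\circ)\ge\sup_T U(\mathcal S^\circ(T),T)-\epsilon.$$

Every exact solution of $OP1$ is an $\epsilon$-solution. For the other direction, let $\gamma$ be the infimum of $|\mathcal R_k(\mathcal S^L(T),T)-\lambda_k|$ over all $T$ with $|\mathcal S^L(T)|>M$ and all $k\in\mathcal S^L(T)$.

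**Proposition 1.** *(a) If $\epsilon\le\gamma$, then $\mathcal S(T)$ is the only $\epsilon$-response to each $T$. Every $\epsilon$-solution is then within $\epsilon$ of the optimal value of $OP1$.*

*(b) Let $\Lambda=\max_k\Lambda_k$ be finite. Draw the $\lambda_k$ independently, each uniformly from $G$ values spaced at least $2\epsilon$ apart. Then $\epsilon\le\gamma$ with probability at least $1-N\Lambda/G$.*

*Proof:* See Appendix A. ∎

Throughout, the finite parameters and $\epsilon$ are rational. The integer $B\ge2$ is such that $N$ and all their numerators and denominators are at most $2^B$. Running times refer to a random access machine and include the cost of multiprecision arithmetic.

### C. Properties of the Revenue and the Objective Function

The algorithm of [1] assumes three properties.

- **Property 1.** $\mathcal R_k(\mathcal S,T)$ is unimodal in $T$ with a maximum.
- **Property 2.** $\mathcal R_k(\mathcal S,T)$ does not increase when $\mathcal S$ grows.
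- **Property 3.** $U(\mathcal S,T)$ is unimodal in $T$ with a minimum.

Monotone functions count as unimodal. Property 1 lets that algorithm locate entries and exits by binary search. Property 3 lets it test only the two ends of an interval on which $\mathcal S(T)$ is constant.

**Proposition 2.** *Properties 1 and 3 can each fail with $N=2$, $M=1$ and $\sigma_k\le\mu_k/2$. If $\sigma_k/\mu_k$ is unrestricted, the optimal value of $OP1$ can exceed the value found by [1, Algorithm 1] by an arbitrarily large factor.*

*Proof:* See Section IV. ∎

What does hold is that revenues can be recovered from a few samples on short intervals. We use (1) and (3) for non-integer $T$ as well.

**Proposition 3.** *Let $t,D\in\mathbb Z^+$ and $\mathcal S'\subseteq\mathcal S$. Put $F(T)=\sum_{k\in\mathcal S'}r_k(\mathcal S,T)$ and $\Gamma=2\sum_k(\mu_k+2\sigma_k)$. Let $\bar F$ be a polynomial of degree at most $D$ that is within $\delta$ of $F$ at the points*

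$$T_i=t\Big(1+\frac{i}{36ND}\Big),\qquad i=0,\dots,D.\tag{4}$$

*Then on $[T_0,T_D]$ we have $s_k^2(t)/4\le s_k^2(T)\le2s_k^2(t)$ and*

$$|F(T)-\bar F(T)|\le2^{-D}\Gamma+(D+1)D^D\delta.\tag{5}$$

*Proof:* See Appendix B. ∎

The next result removes very long leases. It covers the case $\Lambda_k=\infty$, in which the bound of [1] is infinite.

**Proposition 4.** *There is an absolute integer constant $C_0$ such that, with $T_{\max}=2^{C_0B}$, the values $U(\mathcal S,T)$ over all $T\ge T_{\max}$ and all $\epsilon$-responses $\mathcal S$ to $T$ differ from one another by at most $\epsilon/2$.*

*Proof:* See Appendix C. ∎

## III. Stackelberg Game Solution

### A. Evaluating Revenue in a Changing Market

Our algorithm visits up to $N^2\,\mathrm{poly}(B)$ sets of entrants, so it cannot afford to read each one. We update the objective one operator at a time instead.

A *bidder* $j$ consists of $\mu_j$, $\rho_j$, a bid standard deviation $s_j$, and a mark $\chi_j\in\{0,1\}$. For a set $\mathcal A$ of bidders, define $r_k(\mathcal A)$ as in (3).

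**Proposition 5.** *Let $b\ge1$ and $M\le2^b$. Consider bidders with $\mu_j\le2^b$ and $2^{-b}\le s_j\le2^b$, whose parameters can be computed to $p$ bits in time $\mathrm{poly}(b,p)$. A deterministic data structure maintains a set $\mathcal A$ of at most $2^b$ such bidders under insertion and deletion, and on request returns $\sum_{k\in\mathcal A}\chi_kr_k(\mathcal A)$ to within $2^{-b}$. Creating the empty structure and performing any one operation take time $\mathrm{poly}(b)$.*

*Proof:* See Appendix D. ∎

The idea is as follows. The fate of a bid $x$ is in doubt only when the expected number of higher bids is close to $M$. In that window, a few Fourier coefficients determine its winning probability. If the window spans many bidders, only low frequencies matter. The two effects balance, so the integrands can always be approximated by a few polynomial factors of low degree.

### B. Heterogeneous Market with Incomplete Information

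Let $t_0=1$ and $t_{i+1}=\lfloor(1+1/(36N))t_i\rfloor+1$. Divide $\{1,\dots,T_{\max}\}$ into *blocks*, starting a new block at each $t_i$, each $\lceil\lambda_k/\mu_k\rceil$ and each finite $\Lambda_k+1$. On a block with first point $t$, the set $\mathcal S^L(T)$ is constant. The block also lies in the interval $[T_0,T_D]$ of (4).

Choose $D=O(B)$, and then $b=O(B\log B)$, so that (5) with $\delta=2^{-b}$ is at most $\epsilon/(4T_{\max})$. By (2) and Proposition 3, such a $b$ can also meet the hypotheses of Proposition 5 at every point (4).

**Algorithm 1.** For each block, with eligible set $\mathcal L$ and sample points $T_0,\dots,T_D$, do the following.

1. For each $i$, insert the operators of $\mathcal L$, unmarked and with deviations $s_k(T_i)$, into an empty structure. Mark one operator at a time, by deleting and reinserting it, to estimate every $r_k(\mathcal L,T_i)$.
2. Interpolate these estimates by polynomials $\bar r_k$ of degree at most $D$.
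3. Define $\mathcal S^\circ(T)=\{k\in\mathcal L:T\bar r_k(T)\ge\lambda_k\}$, or $\mathcal S^\circ(T)=\mathcal L$ if $|\mathcal L|\le M$. Find and sort all entries and exits. They divide the block into *runs* on which $\mathcal S^\circ$ is constant.
4. Create $D+1$ empty structures, one for each $T_i$. Visit the runs in order, updating the structures so that they hold $\mathcal S^\circ$ with every bidder marked.
5. For each run, query the structures and interpolate the answers by a polynomial $\bar U$. Maximize $\bar U$ over the integers of the run.

Return the duration $T^\circ$ with the largest value of $\bar U$ over all blocks.

**Proposition 6 (main result).** *For every market of Section II-A with rational parameters, and every $M$, Algorithm 1 returns an $\epsilon$-solution of $OP1$ in time $N^2\,\mathrm{poly}(B)$. None of Properties 1–3 is assumed.*

*Proof:* See Appendix E. ∎

### C. A Matching Lower Bound

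In the Orthogonal Vectors problem (OV), we are given $u^1,\dots,u^n,v^1,\dots,v^n\in\{0,1\}^d$ and must decide whether $\langle u^i,v^j\rangle=0$ for some $i,j$. The OV conjecture, in its moderate-dimension form, says that no algorithm does so in time $n^{2-c}\,\mathrm{poly}(d)$ for any $c>0$ [13]. It follows from the Strong Exponential Time Hypothesis [14].

**Proposition 7.** *If for some $c>0$ an algorithm finds an $\epsilon$-solution of $OP1$ in time $N^{2-c}\,\mathrm{poly}(B)$, then the OV conjecture is false. This holds even for markets that have $M=1$ and $a_k=\rho_k=0$ and satisfy Properties 1–3. One may further require either $\epsilon=N^{-2}$, or $\sigma_k\le\mu_k/2$ for all $k$.*

*Proof:* See Appendix F. ∎

The hardness comes from the integrality of $T$. Operators enter in pairs, a good one just before a bad one. The regulator gains only if an integer separates their entry times, and that happens exactly for an orthogonal pair of vectors. The parameters in this construction have $O(d\log(2d)+\log n)$ bits.

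## IV. Numerical Examples

The two examples below prove Proposition 2. Both have $N=2$ and $M=1$.

### A. An Operator That Leaves and Returns

Take $(\mu_1,\sigma_1,a_1)=(1,\tfrac14,1-10^{-7})$, $(\mu_2,\sigma_2,a_2)=(2,1,0)$ and $\rho_1=\rho_2=0$. Then

$$\mathcal R_1(\{1,2\},T)=T\,\Phi\big(-(s_1^2+s_2^2)^{-1/2}\big).$$

The bounds (2) give the following values.

| $T$ | $s_1^2+s_2^2$ | $\mathcal R_1$ |
|---|---|---|
| $1$ | $\ge1$ | $\ge\Phi(-1)>0.15$ |
| $21$ | $\le1/9$ | $\le21\,\Phi(-3)<0.03$ |
| $10^6$ | $\ge1/25$ | $\ge10^6\,\Phi(-5)>0.28$ |

So Property 1 fails. With $\lambda_1=\lambda_2=0.1$ and $\Lambda_1=\Lambda_2=10^6$, operator 1 enters, leaves and returns as $T$ grows.

### B. An Optimum in the Interior

For an integer $K\ge4$, give both operators $\mu_k=1$, $\lambda_k=1/4$ and $\Lambda_k=4K^4$. Let

$$(\sigma_1,a_1,\rho_1)=\Big(K,\ 1-\frac1{2K^2},\ \frac12\Big),\qquad(\sigma_2,a_2,\rho_2)=(K^2,0,0).$$

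Each operator wins with probability $1/2$. Regressing $X_1$ on $X_1-X_2$ gives $r_2=1/2$ and

$$U(\{1,2\},T)=r_1+r_2=1+\frac{s_1^2}{2\sqrt{2\pi(s_1^2+s_2^2)}}.$$

Both revenues are at least $T/2$, so both operators enter for all $T\le4K^4$. The algorithm of [1] therefore compares only $T=1$ and $T=4K^4$.

At $T=1$ we have $s_1^2=s_2$. At $T=4K^4$ we have $s_1\le1$ by (2). In both cases $U<1.2$. At $T=K^2$, however, $K^2/2\le s_1^2\le K^2=s_2^2$, so $U\ge1+K/15$. Thus Property 3 fails, and the factor lost grows without bound in $K$.

Multiplying both $\sigma_k$ by a constant multiplies $U-1$ by that constant. Hence Property 3 also fails with $\sigma_k\le\mu_k/2$.

## V. Conclusion

In the Gaussian model of [1], the lease duration can be optimized to tolerance $\epsilon$ in time $N^2\,\mathrm{poly}(B)$, with no unimodality assumption and for any number of channels. Under the OV conjecture, the exponent of $N$ cannot be lowered. We leave open (a) deciding exact ties between a revenue and its threshold, (b) reducing the dependence on $B$, and (c) handling correlated operators.

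## Appendix A: Proof of Proposition 1

Part (a) follows directly from the definitions. For (b), fix $T\le\Lambda$, an operator $k$, and all thresholds other than $\lambda_k$. The number $\mathcal R_k(\mathcal S^L(T)\cup\{k\},T)$ does not depend on $\lambda_k$. At most one of the $G$ values of $\lambda_k$ is at distance less than $\epsilon$ from it. A union bound over $k$ and $T$ finishes the proof. ∎

## Appendix B: Proof of Proposition 3

We extend $F$ to the complex disc $|T-t|\le R$, where $R=t/(12N)$.

Fix an operator and let $v(T)=(1-a^2)T-2a(1-a^T)$. We claim that

$$|v(T)/v(t)-1|\le5|T-t|/t\qquad\text{for }|T-t|\le t/2.\tag{6}$$

If $a=0$, then $v(T)=T$ and this is clear. Otherwise write $a=e^{-\kappa}$ and $y=\kappa t$. Then

$$v(T)=cT+2a(\kappa T-1+e^{-\kappa T}),\qquad c=2a(\sinh\kappa-\kappa)\ge0.$$

The function $y-2+(y+2)e^{-y}$ vanishes at $0$ and increases. Hence $y-1+e^{-y}\ge y^2/(y+2)$, and so $v(t)/t\ge c+2a\kappa y/(y+2)$. For $|T-t|\le t/2$,

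$$|1-e^{-\kappa T}|\le\min(2,3y/2)\le5y/(y+2).$$

Therefore $|v'(T)|\le5v(t)/t$, which proves (6).

Put $w_k(T)=s_k^2(T)$. On the disc, $w_k(T)/w_k(t)=(1+\alpha)/(1+\alpha')^2$ with $|\alpha|\le5/(12N)$ and $|\alpha'|\le1/(12N)$. The modulus of this ratio lies in $[1/4,2]$, which gives the stated bounds on $s_k^2$. Its argument $\psi_k$ satisfies $|\psi_k|\le\frac\pi2\cdot\frac7{12N}\le\frac1N$. So $\cos\psi_k\ge1-1/(2N)$.

Write (3) as an integral against the product of the densities

$$(2\pi w_j)^{-1/2}\exp\big(-(x_j-\mu_j)^2/(2w_j)\big).$$

The winning region and $y_k$ do not depend on $T$. For complex $T$, the modulus of the $j$th density is $(\cos\psi_j)^{-1/2}$ times a real Gaussian density of variance $|w_j|/\cos\psi_j\le4\sigma_j^2$. The product of the prefactors is at most $(1-1/(2N))^{-N/2}\le\sqrt2$. By dominated convergence, $F$ is analytic near the closed disc, and $|F|\le\Gamma$ on it.

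The points (4) lie in $[t,t+R/3]$. For $T$ in this interval, Hermite's formula gives the error of exact interpolation as

$$\frac1{2\pi\mathrm i}\oint_{|z-t|=R}\frac{F(z)}{z-T}\prod_{i=0}^D\frac{T-T_i}{z-T_i}\,dz.$$

Its modulus is at most $\frac32\,2^{-D-1}\Gamma$. Each Lagrange basis polynomial is bounded by $D^D$ on the interval, which accounts for the second term of (5). ∎

## Appendix C: Proof of Proposition 4

For $T>2^{2B}$, the eligible set is $\mathcal L=\{k:\Lambda_k=\infty\}$. If it is empty, all the values are $0$. Otherwise let $m=\min(M,|\mathcal L|)$. Let $\mu^*$ be the $m$th largest mean in $\mathcal L$, and let $u$ be the sum of the $m$ largest means. Suppose $m-m'$ means exceed $\mu^*$, so that $m'\ge1$.

Distinct means differ by at least $2^{-2B}$, and $s_k^2\le2^{O(B)}/T$ by (2). Let $\mathcal G$ be the event that a strictly larger mean always gives a larger bid. By Chebyshev's inequality, $\Pr[\mathcal G^c]\le2^{O(B)}/T$.

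On $\mathcal G$, all operators with mean above $\mu^*$ win, as do exactly $m'$ of those with mean $\mu^*$. For large $C_0$, the winning probabilities of the latter group thus sum to at least $m'-1/2$. So at least $m'$ of them win with probability at least $1/(2N)$, and so do all operators with larger means. Each of these operators has

$$\mathcal R_k\ge T\big(\mu_k/(2N)-s_k\big)\ge\lambda_k+1,$$

and so belongs to every $\epsilon$-response $\mathcal S$.

On $\mathcal G$, the means of the winners in $\mathcal S$ therefore sum to $u$. Hence, for large $C_0$,

$$|U(\mathcal S,T)-u|\le\sum_ks_k+\Pr[\mathcal G^c]\sum_k\mu_k\le\epsilon/4.\qquad∎$$

## Appendix D: Proof of Proposition 5

Let $p$ be a power of two with $Cb\le p<2Cb$, where $C\ge32$ is an absolute constant. Call a quantity *moderate* if its modulus is at most $(2^bp)^{O(1)}$, and *negligible* if it is $2^{-p}$ times a moderate quantity. The implied constants do not depend on $C$. We choose $C$ so that every negligible quantity below is at most $2^{-b}/4$.

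Write $n=|\mathcal A|$ and $F=\sum_k\chi_kr_k(\mathcal A)$. If $n\le M$, then $F=\sum_k\chi_k\mu_k$, which we keep as a sum of rounded terms. So we consider queries with $n>M$.

Let $f_j$ be the density of $X_j$, and put $q_j(x)=\Pr[X_j>x]$ and $g_j=\chi_jy_jf_j$. Let $n_k(x)$ count the bidders other than $k$ who bid above $x$. Then

$$F=\sum_k\int g_k(x)\Pr[n_k(x)<M]\,dx.\tag{7}$$

Define

$$m=\sum_jq_j,\qquad V=\sum_jq_j(1-q_j),\qquad\phi_j=1+(e^{\mathrm i\theta}-1)q_j,$$

$$H_\theta(x)=\sum_kg_k(x)\prod_{j\ne k}\phi_j(x)=\sum_kg_k(x)\,E\,e^{\mathrm i\theta n_k(x)}.$$

On the real line, $|\phi_j|\le1$.

Let $2^h=4^{b+1}p^4$. The *root* is the interval $[-2^h,2^h]$. The *nodes* are the root and the intervals obtained by repeated halving, down to length $2^{-h}$. Their endpoints are the *grid points*. The integral of $\sum_k|g_k|$ is moderate, and its part outside the root is negligible. We use the $\mathrm{poly}(p)$ frequencies

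$$\Theta=\Big\{\frac{2\pi\ell}{4p\omega+1}:\ \ell\in\mathbb Z,\ |\ell|\le16p^2,\ \omega\in\Omega\Big\},\qquad\Omega=\{2^i\cdot8p:0\le i\le b\}.$$

### A. Reduction to Two Operations

Suppose we can do the following with negligible error in time $\mathrm{poly}(p)$.

- **(O1)** Evaluate $m$ and $V$ at a grid point.
- **(O2)** Evaluate $\int_{x_1}^{x_2}H_\theta$, for $\theta\in\Theta$ and grid points $x_1\le x_2$ with $|\theta|\,(m(x_1)-m(x_2))\le64p^2$.

For an integer $y$, let $x(y)=-2^h$ if $y\ge n$, and $x(y)=2^h$ if $y\le0$. Otherwise let $x(y)$ be a grid point with $|m(x(y))-y|\le2$. Bisection with (O1) finds one, because $m$ falls from nearly $n$ to nearly $0$ across the root and changes by at most $2^{2b-h}\le1$ between adjacent grid points.

Put $x_0=x(M)$, and let $\bar V$ be the computed value of $V(x_0)$. Let $\omega$ be the least member of $\Omega$ with $\omega^2\ge\bar V+1$. Set $w=p\omega$, $x_-=x(M+w)$ and $x_+=x(M-w)$.

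On $[x_-,x_+]$ we have $|m-M|\le w+2$. All the $q_j$ decrease, and $q(1-q)$ is 1-Lipschitz on $[0,1]$. So on this interval

$$|V(x)-V(x_0)|\le|m(x)-m(x_0)|\le\omega^2/8+4.$$

We also have $V(x_0)\le\omega^2$, and $V(x_0)\ge\omega^2/4-2$ if $\omega>8p$. Consequently, on $[x_-,x_+]$,

$$\operatorname{Var}n_k(x)\le2\omega^2,\qquad\text{and}\qquad\operatorname{Var}n_k(x)\ge\omega^2/16\ \text{ if }\omega>8p.\tag{8}$$

Bernstein's inequality now gives

$$\Pr\big[|n_k(x)-m(x)|>w/2+1\big]\le2\exp\Big(-\frac{w^2/4}{4\omega^2+w/3}\Big)\le2e^{-p^2/20},$$

which is negligible. Apply this at $x_-$ and $x_+$, and use the monotonicity of $n_k$. Within the root, $\Pr[n_k(x)<M]$ is then negligible to the left of $x_-$, and differs negligibly from $1$ to the right of $x_+$. Between these points, $|n_k(x)-M|\le2w$ except with negligible probability.

Let $\theta_\ell=2\pi\ell/(4w+1)$ and $c_\ell=(4w+1)^{-1}\sum_{y=1}^{2w}e^{\mathrm i\theta_\ell y}$. This is a geometric sum with $|c_\ell|\le1$. By Fourier inversion, $\sum_{|\ell|\le2w}c_\ell e^{\mathrm i\theta_\ell y}$ takes values in $\{0,1\}$ on the integers, and equals $\mathbf 1\{y<0\}$ for $|y|\le2w$.

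If $\omega=8p$, every index satisfies $|\ell|\le16p^2$. Otherwise, use (8), the identity $|\phi_j|^2=1-4q_j(1-q_j)\sin^2(\theta/2)$, and $|\sin(\theta_\ell/2)|\ge2|\ell|/(5p\omega)$. They give

$$\big|E\,e^{\mathrm i\theta_\ell n_k(x)}\big|\le\exp\big(-\ell^2/(50p^2)\big).$$

The terms with $|\ell|>16p^2$ are thus negligible in total. Substituting in (7), we get, up to a negligible error,

$$F=\int_{x_+}^{2^h}H_0+\sum_{|\ell|\le16p^2}c_\ell e^{-\mathrm i\theta_\ell M}\int_{x_-}^{x_+}H_{\theta_\ell}.$$

The first integral has frequency $0$. The others satisfy $|\theta_\ell|(2w+4)\le64p^2$. So (O2) evaluates all of them. It remains to implement (O1) and (O2).

### B. Tiles

We partition the root into $\mathrm{poly}(p)$ nodes for each bidder $j$, and call them its *tiles*. The *core* tiles are consecutive nodes of a common length between $s_j/(4p^4)$ and $s_j/p^4$. Their union contains $[\mu_j-ps_j,\mu_j+ps_j]$ and lies within distance $2ps_j$ of $\mu_j$. The rest of the root is divided into $O(h)$ *outer* tiles.

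On an outer tile, replace $g_j$ by $0$, and replace $q_j$ by $1$ on the left of the core or $0$ on the right. This changes $m$, $V$ and $H_\theta$ negligibly. From now on, $q_j$, $g_j$ and $\phi_j$ denote the modified functions, continued analytically from the tile in question.

Let $J$ be a node with center $c_J$ that lies in a tile of $j$. We claim that

$$|q_j(z)-q_j(c_J)|\le4\Pr[X_j\in J]\qquad\text{for }|z-c_J|\le2|J|.\tag{9}$$

On an outer tile the left side is zero. On a core tile, every $x\in J$ satisfies

$$|(z-\mu_j)^2-(x-\mu_j)^2|\le3p^{-4}(4p+1)s_j^2\le s_j^2.$$

Hence $|f_j(z)|\le2\min_Jf_j$, and integrating from $c_J$ to $z$ proves (9).

Every $\theta\in\Theta$ has $|\theta|\le\pi\cdot32p^2/(32p^2+1)$. So at real points,

$$\operatorname{Re}(e^{-\mathrm i\theta/2}\phi_j)=\cos(\theta/2)\ge1/(33p^2).$$

For a tile $I$, consider the disc $|z-c_I|\le2|I|$. By (9), $\phi_j$ differs there from $\phi_j(c_I)$ by at most $4p^{-4}$ if $I$ is a core tile. It is constant if $I$ is an outer tile. So $\operatorname{Re}(e^{-\mathrm i\theta/2}\phi_j)\ge1/(66p^2)$ on the disc. Define $\log\phi_j=\mathrm i\theta/2+\operatorname{Log}(e^{-\mathrm i\theta/2}\phi_j)$. The four functions

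$$q_j,\qquad q_j(1-q_j),\qquad\log\phi_j,\qquad g_j/\phi_j\tag{10}$$

are then analytic and moderate on this disc.

Take their Taylor polynomials of degree $p$ in $(z-c_I)/|I|$. By a fixed procedure, round the real and imaginary parts of the coefficients to multiples of $2^{-p}$, with error $O(2^{-p})$. By Cauchy's estimate, the results have negligible error on $\mathbb D_I=\{|z-c_I|\le|I|\}$. They can be computed in time $\mathrm{poly}(p)$ from elementary functions, one value of $\Phi$ at an argument in $[-2p,2p]$, and truncated power series arithmetic.

For each $\theta\in\Theta$, a node $I$ stores the exact sums of these four polynomials over the bidders that have $I$ as a tile. Denote the last two sums by $L_I$ and $W_I$. An insertion adds a bidder's polynomials, and a deletion subtracts the same polynomials. Each path from the root to a leaf meets exactly one tile of each bidder. Summing along a path therefore implements (O1).

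### C. Exponentials

Fix $\theta\in\Theta$ and a node $J$. Let $L$ be a sum of $L_I$ over some distinct nodes $I\supseteq J$, and let $\mathcal B$ be the set of bidders that contribute to it. Let $\mathcal E_J[L]$ be the Taylor polynomial of $e^L$ of degree $512p^2$ in $(z-c_J)/|J|$, rounded as above. We set $\mathcal E_J[0]=1$.

Since $\mathbb D_J\subseteq\mathbb D_I$, the polynomial $L$ differs negligibly from $\sum_{j\in\mathcal B}\log\phi_j$ on $\mathbb D_J$. In particular, its coefficients in this variable are moderate, and $\operatorname{Re}L(c_J)\le1$. Truncating $e^{L(c_J)}\sum_r(L-L(c_J))^r/r!$ therefore computes $\mathcal E_J[L]$ in time $\mathrm{poly}(p)$, and its coefficients have $\mathrm{poly}(p)$ bits.

Call $J$ *calm* if $|\theta|\sum_{j\in\mathcal A}\Pr[X_j\in J]\le64p^2$. Descendants of a calm node are calm. If $J$ is calm, then by (9), on $\mathbb D_J$,

$$|e^{L}|\le2\prod_{j\in\mathcal B}\big(1+4|\theta|\Pr[X_j\in J]\big)\le2e^{256p^2}.$$

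The points of $J$ lie within half the radius of $\mathbb D_J$. The Taylor remainder there is thus at most $2e^{256p^2}2^{-512p^2}$. We conclude that

$$\mathcal E_J[L]-\prod_{j\in\mathcal B}\phi_j\quad\text{is negligible on }J\text{ whenever }J\text{ is calm.}\tag{11}$$

### D. Moments

Let $\tau$ be a formal symbol with $\tau^2=0$. For each node, put $\Pi_I=\mathcal E_I[L_I]\,(1+\tau W_I)$. Its degree in $x$ is at most $\Delta=512p^2+p$. For $x\in J$ off the grid, let

$$\Psi_J(x)=\prod_{I:\ x\in I\subseteq J}\Pi_I(x).$$

A node $J$ of depth $d_J$ stores the exact moments

$$\nu_{J,r}=\int_Jx^r\Psi_J(x)\,dx,\qquad0\le r\le(d_J+1)\Delta.$$

If $\Pi_J=\sum_e\pi_ex^e$ and $J$ has children $J'$ and $J''$, then

$$\nu_{J,r}=\sum_e\pi_e\,(\nu_{J',r+e}+\nu_{J'',r+e}).\tag{12}$$

The children store every moment that this formula needs. At a leaf we integrate directly. A subtree containing no tile has $\Psi_J=1$ and is not stored. After an update, we apply (12) from the bottom up at the affected tiles and their ancestors, which are $\mathrm{poly}(p)$ nodes.

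All coefficients of the $\Pi_I$ have dyadic real and imaginary parts with $\mathrm{poly}(p)$ bits. On each leaf, $\Psi_J$ is a product of at most $2h+2$ such polynomials. The moments thus have modulus at most $2^{\mathrm{poly}(p)}$ and a common denominator of the form $2^{\mathrm{poly}(p)}\,(\mathrm{poly}(p))!$. Exact arithmetic therefore takes time $\mathrm{poly}(p)$ per update, and no error accumulates.

To perform (O2), split $[x_1,x_2]$ into $O(h)$ nodes $J$. All of them are calm. For each, let $L^\uparrow$ and $W^\uparrow$ be the sums of $L_I$ and $W_I$ over its proper ancestors. The stored moments give the exact value of

$$\int_J\mathcal E_J[L^\uparrow]\,(1+\tau W^\uparrow)\,\Psi_J\,dx.$$

The coefficient of $\tau$ in the integrand is

$$\Big(\mathcal E_J[L^\uparrow]\prod_{x\in I\subseteq J}\mathcal E_I[L_I]\Big)\sum_{I\ni x}W_I.$$

By (11), each of the $O(h)$ factors in parentheses differs negligibly from the corresponding product of the $\phi_j$, which has modulus at most $1$. The last sum differs negligibly from the moderate quantity $\sum_kg_k/\phi_k$. So the whole expression differs negligibly from $\prod_j\phi_j\cdot\sum_kg_k/\phi_k=H_\theta$. The root has moderate length, so the integrated error is negligible too. This implements (O2). ∎

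## Appendix E: Proof of Proposition 6

*Correctness.* By Propositions 3 and 5, $|T\bar r_k(T)-\mathcal R_k(\mathcal L,T)|\le\epsilon/4$ on each block. Hence $\mathcal S^\circ(T)$ is an $\epsilon$-response for every $T\le T_{\max}$.

On a run, the set $\mathcal S^\circ$ is fixed. Proposition 3 applied to that set gives $|\bar U(T)-U(\mathcal S^\circ,T)|\le\epsilon/4$. So $T^\circ$ is within $\epsilon/2$ of the best value over $T\le T_{\max}$.

For $T>T_{\max}$, put $\mathcal S^\circ(T)=\mathcal S(T)$. By Proposition 4, these durations improve on $T_{\max}$ by at most $\epsilon/2$. Thus $T^\circ$ is an $\epsilon$-solution.

*Running time.* There are $O(NB)$ blocks. In one block, Steps 1 and 2 use $O(ND)$ operations of the data structure and at most $N$ interpolations.

Each polynomial $T\bar r_k(T)-\lambda_k$ has degree at most $D+1$ and rational coefficients of $\mathrm{poly}(B)$ bits. Operator $k$ therefore enters or leaves $O(D)$ times in the block. Sturm's theorem and bisection locate these integers exactly in time $\mathrm{poly}(B)$.

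So the block has $O(ND)$ runs and $O(ND)$ changes of membership. Steps 4 and 5 use $O(ND^2)$ operations of the data structure. On a run, the integer maximum of a nonconstant $\bar U$ is attained at an endpoint or within distance $1$ of a real zero of $\bar U'$. It is found in time $\mathrm{poly}(B)$ in the same way.

Each block thus costs $N\,\mathrm{poly}(B)$, and the total is $N^2\,\mathrm{poly}(B)$. ∎

## Appendix F: Proof of Proposition 7

Take an instance of OV. We may assume $c<1$. We may also assume $3n\ge256d$, since otherwise exhaustive search takes time $\mathrm{poly}(d)$.

### A. Encoding the Vectors

Let $Q=8d$ and $P=Q^d$. Define

$$G_i=12nP+\sum_{e=1}^du^i_eQ^{e-1},\qquad H_j=10nP+2(j-1)P+\sum_{e=1}^dv^j_eQ^{d-e},$$

and $t_{ij}=G_iH_j/P$. Both sums are less than $P$. So $10nP\le H_j<12nP$ and $H_{j+1}-H_j>P$.

Expanding the product in base $Q$ shows that the fractional part of $t_{ij}$ is

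$$\frac{\langle u^i,v^j\rangle}Q+e_{ij},\qquad0\le e_{ij}\le\frac d{Q(Q-1)}\le\frac1{7Q}.$$

This is at most $1/7$. Hence, for every integer $T$, exactly one of the following holds:

- **(H1)** $|T-t_{ij}|\ge1/Q$;
- **(H2)** $\langle u^i,v^j\rangle=0$ and $T=\lfloor t_{ij}\rfloor$, so that $0\le t_{ij}-T\le1/(7Q)$.

Let $L_0=0$, $L_j=(12n+1)H_j$ and $\Lambda=L_n$. *Phase $j$* is the interval $(L_{j-1},L_j]$. It contains every $\lfloor t_{ij}\rfloor$, because $L_{j-1}<12nH_j\le t_{ij}<L_j$. Call an integer $T$ in phase $j$ a *hit* if (H2) holds for some $i$. A hit exists exactly when an orthogonal pair exists.

### B. The Market

Fix $\eta\in(0,1/2]$ and set

$$\zeta=\frac1{20nQ},\qquad\delta=\frac1{48nQ\Lambda},\qquad\sigma_0=\frac{n\eta\Lambda}\delta,\qquad p_j=\frac{15P}{4H_j}\in\Big[\frac5{16n},\frac3{8n}\Big].$$

Let $\epsilon\le\eta/(48nQ)$. The market has one channel and $N=3n$ operators, all with $a_k=\rho_k=0$.

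| Operator | $\mu_k$ | $\sigma_k$ | $\lambda_k/\mu_k$ | $\Lambda_k$ |
|---|---|---|---|---|
| probe $i^+$ | $1+\eta$ | $\sigma_0$ | $\frac{15}4(G_i-\zeta)$ | $\Lambda$ |
| probe $i^-$ | $1-\eta$ | $\sigma_0$ | $\frac{15}4(G_i+\zeta)$ | $\Lambda$ |
| blocker $j$ | $1$ | $\beta_j\sigma_0$ | $L_{j-1}+1$ | $L_j$ |

Blocker $j$ is eligible exactly in phase $j$.

Call the market *ideal* when all means are replaced by $1$. For $T\le\Lambda$, the true and ideal bid vectors are at total variation distance at most

$$2n\cdot\frac{\eta\sqrt T}{\sigma_0\sqrt{2\pi}}\le\delta.\tag{13}$$

In the ideal market, a blocker with multiplier $\beta$ beats all $2n$ probes with probability $\pi(\beta)=E[\Phi(\beta Z)^{2n}]$, where $Z$ is standard normal. We choose $\beta_j\in[1,32n]$ so that $\pi(\beta_j)$ is within $\delta$ of $1-2np_j\in[1/4,3/8]$.

To find it, note that $\pi(1)=1/(2n+1)\le0.2$ and

$$\pi(32n)\ge\Pr[Z>1/4]\,\big(1-2n\Phi(-8n)\big)\ge0.39.$$

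Differentiating the blocker's density gives $|\pi'(\beta)|\le E|Z^2-1|/\beta\le2$ for $\beta\ge1$. So bisection, with $\pi$ evaluated to within $\delta/4$, finds a rational $\beta_j$ in $O(\log(n/\delta))$ steps.

For these evaluations, insert the ideal probes once, unmarked and with unit variance, into the structure of Proposition 5. Each evaluation then inserts a marked blocker, makes a query, and deletes the blocker. The whole construction takes time $n\,\mathrm{poly}(d,\log n)$.

### C. Entry Decisions

Let $T$ lie in phase $j$. First suppose that some probe is not eligible. The ratios $\lambda_k/\mu_k$ of the probes differ by a factor of at most $1.1$, so every probe has $\mu_kT\le1.1\lambda_k$. By (13), a probe beats the blocker with probability at most $1/2+\delta$. Its revenue is thus at most $0.6\lambda_k\le\lambda_k-\epsilon$, and no $\epsilon$-response contains a probe. Such a $T$ is not a hit, because every hit is at least $120n^2P$.

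Now suppose that all probes are eligible. Each wins with probability within $2\delta$ of $p_j$. So for $k=i^\pm$,

$$\frac{\mathcal R_k-\lambda_k}{\mu_k}=p_j\Big(T-t_{ij}\pm\frac{\zeta H_j}P\Big)+e,\qquad|e|\le2\delta\Lambda=\frac1{24nQ}.$$

Here $0.5/Q\le\zeta H_j/P\le0.6/Q$. Under either (H1) or (H2), the bracket has modulus at least $1/(3Q)$. Since $p_j\ge1/(4n)$ and $\mu_k\ge1/2$, the difference $\mathcal R_k-\lambda_k$ has the sign of the bracket and modulus at least $1/(48nQ)\ge\epsilon$.

Under (H1), every $\epsilon$-response therefore contains both of $i^+$ and $i^-$, or neither. Under (H2), it contains $i^+$ and not $i^-$.

### D. The Objective

For a nonempty response $\mathcal S$,

$$U(\mathcal S,T)=1+\eta\big(\Pr[\text{a plus probe wins}]-\Pr[\text{a minus probe wins}]\big).$$

In the ideal market, all probes in $\mathcal S$ win with the same probability. This probability is at least $p_j-\delta\ge1/(4n)$, since removing competitors can only raise it. By (13),

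$$U\le1+2\eta\delta\ \text{ if }T\text{ is not a hit},\qquad U\ge1+\eta\Big(\frac1{4n}-2\delta\Big)\ \text{ if }T\text{ is a hit}.$$

The first bound also covers empty responses and $T>\Lambda$. The gap between the two bounds exceeds $\epsilon$. So if an orthogonal pair exists, every $\epsilon$-solution is a hit.

We decide OV by finding the phase $j$ of the returned duration and testing $v^j$ against every $u^i$. If the duration lies in no phase, we answer no.

With $\eta=1/2$ we may take $\epsilon=N^{-2}$, because $\eta/(48nQ)=1/(256Nd)$. With $\eta=\delta/(128n^2\Lambda)$ and $\epsilon=\eta/(48nQ)$, every $\sigma_k$ is at most $1/4\le\mu_k/2$. In both cases $B=O(d\log(2d)+\log n)$. The assumed algorithm therefore solves OV in time $n^{2-c/2}\,\mathrm{poly}(d)$.

### E. Properties 1–3

These hold in every market with $M=1$ and $a_k=\rho_k=0$. Put $z=\sqrt T$. The winner maximizes $z\mu_k+\sigma_kZ_k$, where the $Z_k$ are independent standard normals. Let $P_k(z)$ be the probability that $k$ wins, so that $\mathcal R_k=\mu_kz^2P_k(z)$. Property 2 is immediate.

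The set of points $(z,Z)$ at which $k$ wins is convex. Prékopa's theorem [15] states that integrating a log-concave function over some of its variables gives a log-concave function. So $P_k$, and hence $\mathcal R_k$, is log-concave in $z>0$. This gives Property 1.

Finally, $U=\sum_k\mu_kP_k(z)$ is the derivative of the convex function $E\max_k(z\mu_k+\sigma_kZ_k)$. It is therefore nondecreasing, which gives Property 3. ∎
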